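\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}

\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,d}

\begin{document}

\begin{center}
{\Large\bfseries A short proof that a local entropy condition fails\\ in the Wasserstein space\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{1em}

\begin{abstract}
Convergence rates in Fr\'echet regression are often derived by assuming that the entropy integral of a small ball around the target stays bounded. Im, Jeon and Park showed that this assumption fails in the quadratic Wasserstein space on a compact interval, and also in its subsets defined by two-sided Lipschitz bounds. We obtain both results, with their square-root logarithmic lower bound, from one short argument. We transport the target distribution by the maps \(u\mapsto u+\delta\sin(k\pi u)\), and orthogonality of the sine functions keeps the resulting distributions apart. A variant of the argument shows that the exact order \(\delta^{-1/2}\), found by Im and Jeon for the full space, is also the exact order under the Lipschitz bounds.
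\end{abstract}

\section{Introduction}

Fr\'echet regression, introduced by \citet{PM2019}, relates a predictor \(X\) to a response \(Y\) in a totally bounded metric space \((\M,d_\M)\). Its target \(m_\oplus(x)\) is the minimizer of \(\E(d_\M^2(Y,y)\mid X=x)\) over \(y\in\M\). Probability distributions under the quadratic Wasserstein metric are a leading example of such responses; see \citet{PZ2020} for background.

Let \(B_\M(m,r)\) be the open ball in \(\M\) with center \(m\) and radius \(r\). The covering number \(N(r,S,d_\M)\) of \(S\subset\M\) is the size of a smallest cover of \(S\) by balls \(B_\M(m,r)\) with \(m\in S\). Put
\[
H_\M(m,\delta):=\int_0^1\sqrt{1+\log N(\delta\epsilon,B_\M(m,\delta),d_\M)}\dd\epsilon.
\]
The empirical-process analysis of \citet{PM2019} rests on the following assumption.

\begin{condition}\label{con:A}
For the given \(x\), \(H_\M(m_\oplus(x),\delta)=O(1)\) as \(\delta\to0\).
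\end{condition}

\citet{PM2026} pointed out that the Wasserstein space might violate Condition~\ref{con:A}, and \citet{IJP2027} confirmed this with two counterexamples. The first concerns the full space, and the second concerns the distribution functions whose slopes lie between two fixed positive constants. In both, the integral is at least a constant multiple of \(\sqrt{\log(1/\delta)}\). Their proofs alter the target on one cell of a grid at a time. The second counterexample needs its own piecewise linear construction, followed by upper and lower estimates of the resulting quantile functions.

\citet{IJ2026} then found the exact order \(\delta^{-1/2}\) on the full space, at every target with a nonzero absolutely continuous component. They used piecewise polynomial distribution functions indexed by binary vectors, together with a weighted counting argument. The slopes of their quadratic pieces are not bounded away from zero, so that construction does not give the second counterexample.

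This note proves both counterexamples at once, without a grid, case distinctions or a counting argument. As in the two earlier papers, we exhibit many separated points in a small ball. The ingredients are classical. Transport by a map close to the identity is the usual way to linearize the Wasserstein space \citep{AGS2008,PZ2020}, and an orthogonal sequence is the textbook witness that a ball in an infinite-dimensional Hilbert space is not compact. Our observation is that, in combination, they give the separation and preserve the slope constraints.

Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:sharp} is a supplement that determines the exact order under the slope constraints, and Section~\ref{sec:discussion} comments on the assumptions and consequences.

\section{Unified counterexample}\label{sec:main}

An affine change of variable reduces any compact interval to \([0,1]\). Let \(\W\) consist of the distribution functions \(F:\R\to[0,1]\) of probability measures on \([0,1]\). With \(F^{-1}(t):=\inf\{u\in\R:F(u)\ge t\}\) for \(t\in(0,1]\), the metric on \(\W\) and on its subsets is
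\[
d_\W(F,G):=\left(\int_0^1\big(F^{-1}(t)-G^{-1}(t)\big)^2\dd t\right)^{1/2}.
\]
By the slopes of a function we mean its difference quotients. For \(0<L\le U<\infty\), let
\[
\W_{L,U}:=\Big\{F\in\W: L\le\frac{F(v)-F(u)}{v-u}\le U\text{ whenever }0\le u<v\le1\Big\}.
\]
A member of this class may have an atom at \(0\), and the proofs below allow for this.

\begin{proposition}\label{prop:main}
Let \(0<L<c_0\le c_1<U<\infty\), \(F\in\W_{c_0,c_1}\) and \(\W_{L,U}\subset\M\subset\W\). Put \(\eta:=\min\{c_0/L-1,\,1-c_1/U\}\in(0,1)\). Then, for \(0<\delta\le\eta/\pi\),
\[
H_\M(F,\delta)\ge\frac{\sqrt{c_0}}{2}\sqrt{1+\log\Big\lfloor\frac{\eta}{\pi\delta}\Big\rfloor}.
\]
In particular, \(H_\M(F,\delta)\to\infty\) as \(\delta\to0\).
\end{proposition}

\begin{proof}
Let \(g:\R\to\R\) be \(\eta\)-Lipschitz with \(g(0)=g(1)=0\). The map \(T_g(u):=u+g(u)\) has slopes in \([1-\eta,1+\eta]\), so it is an increasing bijection of \(\R\) that maps \([0,1]\) onto itself. Hence \(F_g:=F\circ T_g^{-1}\) belongs to \(\W\). Its slopes on \([0,1]\) lie between \(c_0/(1+\eta)\ge L\) and \(c_1/(1-\eta)\le U\), so \(F_g\in\M\). Its quantile function is \(T_g\circ F^{-1}\), and \(F^{-1}\) carries the uniform distribution to \(F\). Thus, for any two such functions \(g\) and \(h\),
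\begin{equation}\label{eq:isometry}
d_\W(F_g,F_h)^2=\int_{[0,1]}(g-h)^2\dd F.
\end{equation}

Now take \(g_k(u):=\delta\sin(k\pi u)\) for \(1\le k\le K:=\lfloor\eta/(\pi\delta)\rfloor\). These functions are \(\eta\)-Lipschitz and vanish at \(0\) and \(1\). Since \(dF\ge c_0\dd u\) on \([0,1]\), identity \eqref{eq:isometry} and orthogonality give, for \(k\ne l\),
\begin{align}
d_\W(F_{g_k},F)^2&=\delta^2-\delta^2\int_{[0,1]}\cos^2(k\pi u)\dd F(u)<\delta^2,\label{eq:inside}\\
d_\W(F_{g_k},F_{g_l})^2&\ge c_0\delta^2\int_0^1\big(\sin(k\pi u)-\sin(l\pi u)\big)^2\dd u=c_0\delta^2.\notag
\end{align}
So \(B_\M(F,\delta)\) contains \(K\) points, no two of which lie in a common open ball of radius \(\delta\epsilon\) when \(0<\epsilon\le\sqrt{c_0}/2\). Therefore \(N(\delta\epsilon,B_\M(F,\delta),d_\W)\ge K\) for these \(\epsilon\). As \(c_0\le F(1)-F(0)\le1\), integrating over this range proves the bound.
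\end{proof}

Both results of \citet{IJP2027}, including the order \(\sqrt{\log(1/\delta)}\), are special cases. Their Proposition~3.1 is the case \(\M=\W_{L,U}\). Their Proposition~2.1 concerns \(\M=\W\) and an \(F\) that is absolutely continuous on \([0,1]\) with \(0<c_0\le F'\le c_1<\infty\) almost everywhere. Such an \(F\) belongs to \(\W_{c_0,c_1}\), and we take \(L=c_0/2\) and \(U=2c_1\).

\section{Exact order}\label{sec:sharp}

The lower bound improves if we keep only the last function \(g_K\) and choose the signs of its \(K\) arches freely. The counting step is the standard one behind the Varshamov--Gilbert bound \citep[Lemma~2.9]{Tsybakov2009}, of which \citet{IJ2026} used a weighted form on \(\W\). The upper bound is that of \citet{PM2026} and \citet{IJ2026}, and we repeat its proof for completeness.

This section uses two published results. First, a binomial variable with parameters \(K\) and \(1/2\) is at most \(K/4\) with probability at most \(e^{-K/8}\) \citep{Hoeffding1963}. Second, there is a universal constant \(C\) such that, for \(0<r\le1\), the nondecreasing functions from \((0,1]\) to \([0,1]\) can be covered by at most \(e^{C/r}\) sets of \(L^2\)-diameter at most \(r\) \citep[Theorem~2.7.5]{VW1996}.

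\begin{proposition}\label{prop:sharp}
Under the assumptions of Proposition~\ref{prop:main}, for \(0<\delta\le\eta/\pi\),
\[
\sqrt{\frac{c_0\eta}{72\pi\delta}}\le H_\M(F,\delta)\le1+\sqrt{\frac{8C}{\delta}}.
\]
\end{proposition}

\begin{proof}
Keep the notation of the previous proof. For \(\sigma\in\{-1,1\}^K\), let \(h_\sigma\) equal \(\sigma_jg_K\) on \([(j-1)/K,j/K]\) for \(1\le j\le K\), and zero outside \([0,1]\). Since \(g_K\) vanishes at each \(j/K\), the function \(h_\sigma\) is \(\eta\)-Lipschitz and vanishes at \(0\) and \(1\). Since \(h_\sigma^2=g_K^2\) on \([0,1]\), \eqref{eq:isometry} and \eqref{eq:inside} show that \(F_{h_\sigma}\in B_\M(F,\delta)\). If \(\sigma\) and \(\tau\) differ in \(D\) coordinates, then
\[
d_\W(F_{h_\sigma},F_{h_\tau})^2\ge 4c_0D\int_0^{1/K}g_K(u)^2\dd u=\frac{2c_0\delta^2D}{K}.
\]
Let \(0<\epsilon\le\sqrt{c_0}/3\). If \(F_{h_\sigma}\) and \(F_{h_\tau}\) lie in a common ball of radius \(\delta\epsilon\), the last display forces \(D<2K/9<K/4\). For fixed \(\sigma\), Hoeffding's inequality shows that this holds for a fraction at most \(e^{-K/8}\) of all \(\tau\). Hence \(N(\delta\epsilon,B_\M(F,\delta),d_\W)\ge e^{K/8}\), and
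\[
H_\M(F,\delta)\ge\frac{\sqrt{c_0}}{3}\sqrt{1+\frac K8}\ge\sqrt{\frac{c_0(K+1)}{72}}\ge\sqrt{\frac{c_0\eta}{72\pi\delta}}.
\]

For the upper bound, let \(0<\epsilon\le1\). Quantile functions are nondecreasing, so \(\W\) is covered by at most \(e^{2C/(\delta\epsilon)}\) sets of diameter at most \(\delta\epsilon/2\). Choose a point of \(B_\M(F,\delta)\) from each set that meets this ball. Using these points as centers gives \(\log N(\delta\epsilon,B_\M(F,\delta),d_\W)\le2C/(\delta\epsilon)\). Therefore
\[
H_\M(F,\delta)\le\int_0^1\Big(1+\sqrt{\frac{2C}{\delta\epsilon}}\Big)\dd\epsilon=1+\sqrt{\frac{8C}{\delta}}.\qedhere
\]
\end{proof}

For \(\M=\W\), the order \(\delta^{-1/2}\) is contained in Theorem~2.1 of \citet{IJ2026}, which allows more general centers than we do. The case \(\M=\W_{L,U}\) is not treated there and appears to be new.

\section{Discussion}\label{sec:discussion}

The proof of Proposition~\ref{prop:main} explains why slope constraints do not restore Condition~\ref{con:A}. A displacement of amplitude \(\delta\) and frequency \(k\) changes slopes by a relative amount of order \(k\delta\). Any fixed gap between \([c_0,c_1]\) and the endpoints of \([L,U]\) therefore leaves room for a number of frequencies of order \(1/\delta\). The gap assumption cannot simply be dropped, since \(\W_{1,U}\) contains only the uniform distribution. On the full space there are no slopes to preserve, so the upper bound \(c_1\) is not needed. For \(\M=\W\), both proofs apply with \(\eta=1/2\) to every \(F\) with \(dF\ge c_0\dd u\) on \([0,1]\).

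\citet{IJP2025} worked with the weaker requirement \(H_\M(m_\oplus(x),\delta)=O(\delta^{\alpha-1})\) for some \(0<\alpha\le1\), where a larger \(\alpha\) leads to a faster convergence rate. At the targets considered here, Proposition~\ref{prop:sharp} shows that this requirement holds exactly when \(\alpha\le1/2\), for every \(\M\) between \(\W_{L,U}\) and \(\W\). Restricting the responses to \(\W_{L,U}\) thus does not improve the exponent.

\begin{thebibliography}{99}

\bibitem[Ambrosio et~al.(2008)]{AGS2008}
Ambrosio, L., Gigli, N., and Savar\'e, G. (2008).
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd edition. Birkh\"auser.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Im and Jeon(2026)]{IJ2026}
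Im, C.~J. and Jeon, J.~M. (2026).
Sharp local entropy bounds in the Wasserstein space.
arXiv:2611.20685.

\bibitem[Im et~al.(2025)]{IJP2025}
Im, C.~J., Jeon, J.~M., and Park, B.~U. (2025).
Local Fr\'echet regression with spherical predictors.
\emph{Electronic Journal of Statistics}, 19:5313--5367.

\bibitem[Im et~al.(2027)]{IJP2027}
Im, C.~J., Jeon, J.~M., and Park, B.~U. (2027).
A note on a local entropy condition in the Wasserstein space.
\emph{Statistics \& Probability Letters}, 242:111006. Numbering as in arXiv:2609.08403.

\bibitem[Panaretos and Zemel(2020)]{PZ2020}
Panaretos, V.~M. and Zemel, Y. (2020).
\emph{An Invitation to Statistics in Wasserstein Space}. Springer.

\bibitem[Petersen and M\"uller(2019)]{PM2019}
Petersen, A. and M\"uller, H.-G. (2019).
Fr\'echet regression for random objects with Euclidean predictors.
\emph{Annals of Statistics}, 47:691--719.

\bibitem[Petersen and M\"uller(2026)]{PM2026}
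Petersen, A. and M\"uller, H.-G. (2026).
Correction note: Fr\'echet regression for random objects with Euclidean predictors.
\emph{Annals of Statistics}, to appear.

\bibitem[Tsybakov(2009)]{Tsybakov2009}
Tsybakov, A.~B. (2009).
\emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van~der Vaart and Wellner(1996)]{VW1996}
van~der Vaart, A.~W. and Wellner, J.~A. (1996).
\emph{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}

\end{document}
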